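# Online Ranking with Top-1 Feedback and Graded Relevance: The Exact Price of Pairwise Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner ranks $m$ objects for each of $T$ users, pays for every misordered pair, and sees the relevance of the top object only. For binary relevance, the minimax regret is known to be $\Theta(T^{2/3})$. We determine how much of this guarantee survives when relevance is graded. If the grade of an object is its position in the user's own preference order, the minimax regret is
$$\frac{(m-1)(m-2)}{12}\,T+\Theta(\sqrt T)$$
for every fixed $m\ge3$. The leading constant is exact, and it is attained by an algorithm that takes $O(m\log m)$ time per round. If grades are arbitrary elements of $\{0,\dots,n\}$, regret is linear already with three grades. For long lists, the feedback then removes only a $\Theta(n^{-1/2})$ fraction of the regret of random ranking. On this scale, regret against $\alpha$ times the best loss in hindsight can be sublinear if and only if $\alpha\ge n$.

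## 1 Introduction

Consider a system that shows a ranked list of the same $m$ objects to a stream of users. Each user has a relevance vector, fixed in advance by an adversary. The whole list is evaluated, but only the relevance of its first object is reported. Chaudhuri and Tewari (2015) introduced this *top-1 feedback* model. They proved that the minimax regret is $\Theta(T^{2/3})$ for PairwiseLoss and DCG, and linear for the normalized measures AUC, NDCG and MAP. Chaudhuri and Tewari (2017) and Zhang and Tewari (2023) extended the theory to feedback on the top $k$ objects.

The guarantee for DCG holds for any finite number of relevance grades. The guarantees for PairwiseLoss, in all three papers, are for binary relevance. They rest on an identity of Ailon (2014) that turns PairwiseLoss into a linear loss, and a third grade breaks this identity. We ask how far the guarantee can be extended. The answer depends on what a grade means.

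**Relative Grades**: The user has a strict preference order and reports where the top object stands in it ("this is my fourth choice"). PairwiseLoss is then the Kendall distance between the displayed list and the user's list.

**Absolute Grades**: The user scores each object on a scale $\{0,\dots,n\}$, with ties allowed, and reports the score of the top object. This is the multi-graded model that Chaudhuri and Tewari use for DCG.

Both are finite partial monitoring games. The classification of such games (Bartók et al., 2014) tells us when regret is linear, but does not give its slope. The work of Rustichini (1999), Lugosi et al. (2008) and Lattimore (2022) obtains sublinear regret in these games by weakening the benchmark. We keep the ordinary benchmark and, for relative grades, compute the slope exactly. We also show that the remainder is of order $\sqrt T$, so the $T^{2/3}$ cost of exploration in the binary game does not reappear as a second term.

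With full feedback, relative grades give online rank aggregation (Yasutake et al., 2012). Offline, the position counts of the objects suffice to approximate the optimal Kendall loss within a factor of 2 (Diaconis and Graham, 1977; Dwork et al., 2001), and sorting by mean position gives a factor of 5 (Coppersmith et al., 2006). Boehmer et al. (2023) study how much two elections with the same position counts can differ. These results do not determine the additive regret.

Our proofs use two existing tools. The first splits pairwise comparisons into a score part and a cyclic part (Zwicker, 1991; Jiang et al., 2011). This splitting also explains the inequality of Daniels (1950) between Kendall's and Spearman's correlations, whose extremal examples are the cyclic shifts in our lower bound. The second is the information-theoretic analysis of posterior sampling (Russo and Van Roy, 2016), brought to adversarial games by Bubeck et al. (2015) and Lattimore and Szepesvári (2019). The main new steps are Lemma 5, which shows that a constant rate of exploration is free in the worst case, and Lemma 8, which shows that rounding scores to a few tiers hedges optimally against the unobserved cyclic part.

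## 2 Notation and Preliminaries

The objects are $[m]=\{1,\dots,m\}$, with $m\ge3$ throughout. A ranking $\sigma$ gives object $i$ the rank $\sigma(i)$, and rank 1 is the top. With *relative grades*, a relevance vector is a bijection $r:[m]\to\{0,\dots,m-1\}$. With *absolute grades*, it is any $r\in\{0,\dots,n\}^m$. Larger grades are better.

An oblivious adversary fixes $r_1,\dots,r_T$. In round $t$, the learner draws $\sigma_t$ and observes $r_t(\sigma_t^{-1}(1))$. For a loss $L$ and $\alpha\ge1$, its *$\alpha$-regret* is
$$\mathbb E\sum_{t=1}^T L(\sigma_t,r_t)-\alpha\min_\tau\sum_{t=1}^T L(\tau,r_t).$$
*Regret* means 1-regret. The *minimax regret* is the smallest worst-case regret of a randomized strategy.

We write TV for total variation distance, use natural logarithms, and set
$$M=\binom m2,\qquad \rho=\frac{(m-1)(m-2)}{12},\qquad N=n+1 .$$

## 3 Ranking Measures

**PairwiseLoss**: The measure we study is
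$$PL(\sigma,r)=\sum_{i,j}\mathbb 1(\sigma(i)<\sigma(j))\,\mathbb 1(r(i)<r(j)).$$
Its minimax regret is denoted by $R_T^{\rm rel}$ for relative grades and $R_T^{\rm abs}$ for absolute grades. Ranking uniformly at random has regret at most $MT/2$. Moving one object to the top of a list changes $PL$ by at most $m-1$.

**SumLoss**: This is the linear loss $\sum_i\sigma(i)r(i)$. For binary $r$, it differs from $PL$ by a function of $r$ alone (Ailon, 2014). The algorithm RTop-1F of Chaudhuri and Tewari (2015, Theorem 7) has regret $O(m^{8/3}T^{2/3})$ for SumLoss, and hence for $PL$, on every fixed sequence of binary vectors.

## 4 Summary of Results

Proofs not given in the main text are in the appendix.

**Result 1**: For relative grades, $R_T^{\rm rel}=\rho T+\Theta(\sqrt T)$. The hidden constants are polynomial in $m$.

**Result 2**: An algorithm taking $O(m\log m)$ time per round has regret at most $\rho T+\frac52m^2T^{2/3}$ for $T\ge m^3$.

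**Result 3**: For absolute grades with $n\ge2$, $R_T^{\rm abs}\ge MT/12$. If $m\ge2\sqrt N$ and $T$ is large, then $R_T^{\rm abs}=(1-\Theta(n^{-1/2}))\,MT/2$.

**Result 4**: For absolute grades, sublinear $\alpha$-regret is achievable exactly when $\alpha\ge n$.

## 5 Relevant Definitions from Rank Aggregation

**Definition 1**: The *comparison matrices* of $\sigma$ and $r$ are
$$x^\sigma_{ij}=\operatorname{sgn}(\sigma(j)-\sigma(i)),\qquad y^r_{ij}=\operatorname{sgn}(r(i)-r(j)).$$
For antisymmetric matrices, let $\langle z,w\rangle=\sum_{i<j}z_{ij}w_{ij}$. Comparing the losses pair by pair gives
$$PL(\sigma,r)-PL(\tau,r)=\tfrac12\langle x^\tau-x^\sigma,y^r\rangle.\tag{1}$$

**Definition 2**: An antisymmetric matrix $z$ has *scores* $Bz(i)=\frac1m\sum_jz_{ij}$ and *triple sums* $z_{ijk}=z_{ij}+z_{jk}+z_{ki}$. Put
$$\langle z,w\rangle_\triangle=\frac1m\sum_{i<j<k}z_{ijk}w_{ijk},\qquad \|z\|_\triangle^2=\langle z,z\rangle_\triangle .$$
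For $s\in\mathbb R^m$, let $(\nabla s)_{ij}=s(i)-s(j)$. All triple sums of $\nabla s$ vanish.

**Definition 3**: Two rankings are *rotations* of each other if their difference is constant modulo $m$. A vector $r$ of relative grades is a rotation of $\tau$ if the ranking $m-r$ is. Equivalently, $r(i)+\tau(i)$ is constant modulo $m$.

**Lemma 1.** *Let $z,w$ be antisymmetric and let $r$ have relative grades.*

*(a) $\langle z,\nabla s\rangle=m\,Bz\cdot s$ and $\langle z,w\rangle=m\,Bz\cdot Bw+\langle z,w\rangle_\triangle$.*

*(b) $Bx^\sigma(i)=(m+1-2\sigma(i))/m$ and $By^r(i)=(2r(i)-m+1)/m$. Both lie in $[-1,1]$.*

*(c) On distinct $i,j,k$, the triple sums of $x^\sigma$ and $y^r$ are $\pm1$. Hence $\|x^\sigma\|_\triangle^2=\|y^r\|_\triangle^2=2\rho$. These triple sums all agree if and only if $r$ is a rotation of $\sigma$.*

By (b), top-1 feedback reveals one coordinate of the score vector $By^r$. The difficulty lies in the triple sums. To hedge against them we use the standard device of a randomly shifted grid.

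**Definition 4**: For $s\in\mathbb R^m$, the random ranking $\mathrm{Round}(s)$ is generated as follows. Draw one uniform $U\in[0,1)$ and put object $i$ in tier $\lfloor s(i)+U\rfloor$. List the tiers from highest to lowest, and shuffle each tier uniformly.

**Lemma 2.** *If $\sigma=\mathrm{Round}(s)$, then $\mathbb Ex^\sigma=\operatorname{clip}(\nabla s)$, where $\operatorname{clip}$ truncates each entry to $[-1,1]$.*

## 6 Minimax Regret for Relative Grades

### 6.1 Lower Bound

Table 1 shows the obstacle for $m=3$. In each of two populations, the grade of every object is uniform, so the learner cannot tell the populations apart. If both are equally likely, it pays $3/2$ per round, while the best ranking pays $4/3$.

*Table 1: PairwiseLoss against two populations, each uniform on three relevance vectors.*

| | 210 | 021 | 102 | mean | 012 | 201 | 120 | mean |
|---|---|---|---|---|---|---|---|---|
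| $\sigma=123$ | 0 | 2 | 2 | **4/3** | 3 | 1 | 1 | **5/3** |
| $\sigma=321$ | 3 | 1 | 1 | **5/3** | 0 | 2 | 2 | **4/3** |

**Theorem 3.** *For every $T\ge1$, $\;R_T^{\rm rel}\ge\rho T+m^2\sqrt T/50$.*

*Proof.* Draw a uniform ranking $\tau$ and independent uniform $K_t\in\{0,\dots,m-1\}$. Set
$$r_t(i)=(K_t-\tau(i))\bmod m.$$
Given $\tau$, the past feedback and the learner's random seed, the next feedback is uniform. By induction, $\sigma_t$ is independent of $(\tau,K_t)$. Since $r_t$ is a uniform bijection, the learner's expected loss is $M/2$ in every round.

Let $\tau_h$ be $\tau$ with its first $h$ objects moved, in order, to the bottom. Then $PL(\tau_h,r_t)=d(m-d)$ with $d=|K_t-h|$. For every $h$, this has mean $(m^2-1)/6=M/2-\rho$.

Take $h=\lfloor m/2\rfloor$ and $Z_t=PL(\tau_0,r_t)-PL(\tau_h,r_t)$. Comparing with the better of $\tau_0$ and $\tau_h$ shows that the expected regret is at least $\rho T+\frac12\mathbb E|\sum_tZ_t|$.

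The $Z_t$ are independent. They are symmetric, because $K_t\mapsto(h-K_t)\bmod m$ reverses their sign. For $0\le K_t\le h$ we have $Z_t=(m-h)(2K_t-h)$, so
$$\mathbb E|Z_t|\ge\frac{m-h}{m}\cdot\frac{h(h+2)}2\ge\frac{m^2}{16}.$$
Khintchine's inequality states that $\mathbb E|\sum_t\epsilon_ta_t|\ge(\frac12\sum_ta_t^2)^{1/2}$ for independent uniform signs $\epsilon_t$ (Szarek, 1976). The right side is at least $\sum_t|a_t|/\sqrt{2T}$. Conditioning on the $|Z_t|$ gives $\frac12\mathbb E|\sum_tZ_t|\ge m^2\sqrt T/(32\sqrt2)$. Some fixed sequence does at least as well for the adversary as this random one. ∎

### 6.2 Upper Bound

The matching upper bound reduces to a question about one round. For a joint law of a ranking $\tau$ and a relevance vector $r$, let $P_i$ be the law of $r(i)$ and $P_i^\tau$ its conditional law given $\tau$. Define
$$d_i(\tau)=\mathrm{TV}(P_i^\tau,P_i),\qquad D=\mathbb E\sum_id_i(\tau).$$
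Thus $D$ measures how much single grades reveal about $\tau$.

**Lemma 4.** *Fix either grade model. Suppose that for every joint law of $(\tau,r)$ there is a random ranking $\sigma$, independent of $(\tau,r)$, that puts each object on top with probability at least $p>0$ and satisfies*
$$\mathbb E[PL(\sigma,r)-PL(\tau,r)]\le\lambda+cD.$$
*Then the minimax regret is at most $\lambda T+cm\sqrt{T\log m/(2p)}$.*

Simply forcing exploration increases $\lambda$ in proportion to $p$, which leads to a $T^{2/3}$ remainder. The next lemma keeps $p$ bounded away from zero without increasing $\lambda$.

**Lemma 5.** *For relative grades, the hypothesis of Lemma 4 holds with $\lambda=\rho$, $c=2m$ and $p=1/(8m^6)$.*

The reason is that the worst case is rigid. When $D$ is small, an independent copy of $\tau$ has excess loss close to $\rho$ only if two conditions hold: $r$ is almost always a rotation of $\tau$, and $\tau$ is uncertain even up to rotation. Together these force the mean grades to be nearly periodic along $\tau$. The score part of $\tau$ is then weak enough to be matched by a ranking that is sometimes uniformly random.

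### 6.3 Minimax Regret Bound

Theorem 3 and Lemmas 4 and 5 give our main result.

**Theorem 6.** *For all $m\ge3$ and $T\ge1$,*
$$\frac{m^2\sqrt T}{50}\;\le\;R_T^{\rm rel}-\frac{(m-1)(m-2)}{12}\,T\;\le\;4m^5\sqrt{T\log m}.$$

The strategy behind the upper bound comes from the minimax theorem, and we do not claim that it is efficient. The next section attains the same slope efficiently.

## 7 Efficient Algorithm for Obtaining the Minimax Slope

Minimizing SumLoss, as RTop-1F does, is not enough. Fix a ranking $\sigma_0$. Let each user independently have the order $\sigma_0$ with probability $\varepsilon$, and otherwise a uniform rotation of its reverse. The mean grades are strictly ordered by $\sigma_0$, so a strategy with sublinear SumLoss regret plays $\sigma_0$ in all but $o(T)$ rounds, in expectation. Against the reverse of $\sigma_0$, its PairwiseLoss regret is $(2\rho(1-\varepsilon)-\varepsilon M)T-o(T)$. For small $\varepsilon$, this is nearly twice the minimax value.

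---

**Algorithm 1** Tiered Ranking with Top-1 Feedback

1. Take parameters $\gamma,\eta\in(0,1]$ and set $s_1=0\in\mathbb R^m$.
2. For $t=1,\dots,T$:
   - Draw $\pi_t=\mathrm{Round}(s_t)$.
   - With probability $1-\gamma$, output $\sigma_t=\pi_t$ and set $\hat b_t=0$.
   - Otherwise, draw $I\in[m]$ uniformly and output $\pi_t$ with $I$ moved to the top. Observe $r_t(I)$. Set $\hat b_t(I)=(2r_t(I)-m+1)/\gamma$, and set the other coordinates of $\hat b_t$ to zero.
   - Update $s_{t+1}=(1-\eta)s_t+\eta\,(\hat b_t+Bx^{\pi_t})$.

---

**Discussion of Algorithm 1.** The vector $\hat b_t$ is an unbiased estimate of the user's scores $By^{r_t}$. The state is a moving average of this estimate plus the scores of the learner's own ranking. Because the state is an average and not a cumulative sum, objects with similar scores keep being shuffled. By Lemma 1(b), a round takes one sort and $O(m)$ further operations.

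**Theorem 7.** *Let $T\ge m^3$, $\gamma=mT^{-1/3}$ and $\eta=T^{-2/3}/4$. On every sequence of relative grades, Algorithm 1 has regret at most $\rho T+\frac52m^2T^{2/3}$.*

The proof rests on the following lemma. It replaces the unobserved cyclic term by the constant $\rho$ and a correction that the learner can compute.

**Lemma 8.** *Let $\pi=\mathrm{Round}(s)$ and $u=\mathbb E\,Bx^\pi$. For every ranking $\tau$ and every vector $r$ of relative grades,*
$$\mathbb E\,PL(\pi,r)-PL(\tau,r)\le\rho+\frac m2\,(By^r+u-s)\cdot(Bx^\tau-u).$$

## 8 Non-Existence of Sublinear Regret Bounds for Absolute Grades

With relative grades, top-1 feedback brings the slope below one third of the value $M/2$ guaranteed by random ranking. On an absolute scale, its benefit vanishes as the scale is refined.

**Theorem 9.** *Let $n\ge2$. For every $T\ge1$,*
$$R_T^{\rm abs}\ge\frac{MT}2\max\Big\{\frac16,\;1-\frac3{\sqrt N}\Big\}.$$
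*If $m\ge2\sqrt N$, then also*
$$R_T^{\rm abs}\le\frac{MT}2\Big(1-\frac1{4\sqrt N}\Big)+m^3T^{2/3}.$$

For the normalized measures, Chaudhuri and Tewari (2015) proposed escaping linear regret by allowing a constant factor in the benchmark. For graded PairwiseLoss, the best such factor can be found exactly.

**Theorem 10.** *Let $n\ge2$. With absolute grades, RTop-1F applied to randomly thresholded feedback has $n$-regret $O(n\,m^{8/3}T^{2/3})$. If $1\le\alpha<n$, every strategy has worst-case $\alpha$-regret at least $(n-\alpha)^2T/(9N^3)$.*

## 9 Conclusion

Sublinear regret for PairwiseLoss under top-1 feedback stops at two grades. Beyond that point, the best slope for relative grades is $(m-1)(m-2)/12$, and the best factor for absolute grades is $n$.

We have not determined the dependence on $m$ of the $\sqrt T$ term in Theorem 6, or whether an efficient algorithm can attain that term. The best factor for relative grades also remains open. The proof of Theorem 3 shows that it is at least $3m/(2m+2)$.

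## References

- N. Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. AISTATS, 2014. See also arXiv:1308.6797.
- G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári. Partial monitoring: classification, regret bounds, and algorithms. *Math. Oper. Res.*, 2014.
- N. Boehmer, J.-Y. Cai, P. Faliszewski, A. Fan, Ł. Janeczko, A. Kaczmarczyk and T. Wąs. Properties of position matrices and their elections. arXiv:2303.02538, 2023.
- S. Bubeck, O. Dekel, T. Koren and Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- S. Chaudhuri and A. Tewari. Online ranking with top-1 feedback. AISTATS, 2015. arXiv:1410.1103.
- S. Chaudhuri and A. Tewari. Online learning to rank with top-k feedback. *JMLR* 18(103), 2017.
- D. Coppersmith, L. Fleischer and A. Rudra. Ordering by weighted number of wins gives a good ranking for weighted tournaments. SODA, 2006.
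- H. E. Daniels. Rank correlation and population models. *J. R. Stat. Soc. B*, 1950.
- P. Diaconis and R. Graham. Spearman's footrule as a measure of disarray. *J. R. Stat. Soc. B*, 1977.
- C. Dwork, R. Kumar, M. Naor and D. Sivakumar. Rank aggregation methods for the Web. WWW, 2001.
- X. Jiang, L.-H. Lim, Y. Yao and Y. Ye. Statistical ranking and combinatorial Hodge theory. *Math. Program.*, 2011.
- T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. arXiv:2202.10997, 2022.
- T. Lattimore and C. Szepesvári. An information-theoretic approach to minimax regret in partial monitoring. COLT, 2019.
- G. Lugosi, S. Mannor and G. Stoltz. Strategies for prediction under imperfect monitoring. *Math. Oper. Res.*, 2008.
- D. Russo and B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- A. Rustichini. Minimizing regret: the general case. *Games Econ. Behav.*, 1999.
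- S. Szarek. On the best constants in the Khinchin inequality. *Studia Math.*, 1976.
- S. Yasutake, K. Hatano, E. Takimoto and M. Takeda. Online rank aggregation. ACML, 2012.
- M. Zhang and A. Tewari. On the minimax regret in online ranking with top-k feedback. arXiv:2309.02425, 2023.
- W. Zwicker. The voters' paradox, spin, and the Borda count. *Math. Social Sci.*, 1991.

## Appendix A: Regret for Relative Grades

### A.1 Proof of Lemma 1

(a) The first identity follows by collecting the coefficient of each $s(i)$. For the second, note that $z_{ijk}w_{ijk}$ is symmetric in its indices and vanishes when two of them coincide. Therefore
$$\sum_{i<j<k}z_{ijk}w_{ijk}=\frac12\sum_{i,j,k}z_{ij}(w_{ij}+w_{jk}+w_{ki})=m\langle z,w\rangle-m^2Bz\cdot Bw.$$

(b) Count the objects above and below $i$.

(c) Wrap the list $\sigma$ around a circle. Then $x^\sigma_{ijk}$ is $1$ if $i,j,k$ occur in this cyclic order, and $-1$ otherwise. Hence $\|x^\sigma\|_\triangle^2=\binom m3/m=2\rho$, and rotations preserve triple sums.

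Conversely, $j$ immediately follows $i$ on the circle exactly when $x^\sigma_{ijk}=1$ for all other $k$. So the triple sums determine $\sigma$ up to rotation. The claims about $r$ follow from $y^r=x^{m-r}$. ∎

### A.2 Proof of Lemma 2

Suppose $s(i)\ge s(j)$. The two objects fall in different tiers with probability $\min\{1,s(i)-s(j)\}$, and then $i$ is above $j$. Otherwise both orders are equally likely. ∎

### A.3 Proof of Lemma 4

There are finitely many relevance sequences and finitely many deterministic strategies. By the minimax theorem, it suffices to bound the expected regret under an arbitrary known prior on sequences.

Let $\tau$ be the best ranking in hindsight, with a fixed rule for ties. In round $t$, apply the hypothesis to the law of $(\tau,r_t)$ given the past rankings and feedback, and play the resulting random ranking. Let $D_t$ be the corresponding value of $D$. The expected regret is at most $\lambda T+c\sum_t\mathbb ED_t$.

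Given the past, $\sigma_t$ is independent of $(\tau,r_t)$. The mutual information between $\tau$ and the ranking and feedback of round $t$ is therefore
$$\sum_i\Pr(\sigma_t(i)=1)\,I(\tau;r_t(i))\ge2p\sum_i\mathbb E\,d_i(\tau)^2\ge\frac{2p}mD_t^2.$$
Here all quantities are conditional on the past, and we used the Pinsker and Cauchy–Schwarz inequalities.

By the chain rule, the expected information summed over rounds is at most $\log m!\le m\log m$. Thus $\sum_t\mathbb ED_t^2\le m^2\log m/(2p)$, and so $\sum_t\mathbb ED_t\le m\sqrt{T\log m/(2p)}$. ∎

### A.4 Proof of Lemma 5

Write $x=x^\tau$ and $y=y^r$, with means $\bar x$ and $\bar y$, and let $b=B\bar y$. Let $\delta(\tau)$ be the conditional probability, given $\tau$, that $r$ is not a rotation of $\tau$. Put $\delta=\mathbb E\delta(\tau)$.

By (1), an independent random ranking with mean comparison matrix $z$ has expected excess loss $\Gamma(z)/2$, where $\Gamma(z)=\mathbb E\langle x-z,y\rangle$. Lemma 1(b) gives $|\mathbb E[By(i)\mid\tau]-b(i)|\le2d_i(\tau)$ and $|Bx(i)|\le1$. Hence, by Lemma 1(a),
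$$\Gamma(z)\le m(B\bar x-Bz)\cdot b+\mathbb E\langle x-z,y\rangle_\triangle+2mD.\tag{2}$$

Let $V=\mathbb E\|x-y\|_\triangle^2$. Lemma 1(c) gives
$$\mathbb E\langle x,y\rangle_\triangle=2\rho-V/2,\qquad V\ge4\delta/m.\tag{3}$$
Also $-\langle\bar x,\bar y\rangle_\triangle\le\frac14\|\bar x-\bar y\|_\triangle^2\le V/4$. So an independent copy of $\tau$, for which $z=\bar x$, satisfies
$$\Gamma(\bar x)\le2\rho-\delta/m+2mD.\tag{4}$$
It remains to add exploration. Call the set of all rotations of a ranking a *rotation class*.

**Case 1: $\tau$ lies in some rotation class with probability at least $3/4$.** By Lemma 1(c) and the triangle inequality, $\|\bar x\|_\triangle\ge(\frac34-\frac14)\sqrt{2\rho}$. Therefore
$$\mathbb E\langle x-\bar x,y\rangle_\triangle\le\tfrac12\mathbb E\|x-\bar x\|_\triangle^2+\tfrac12\mathbb E\|y\|_\triangle^2=2\rho-\tfrac12\|\bar x\|_\triangle^2\le\tfrac74\rho.$$
By (2), an independent copy of $\tau$ has excess loss at most $\frac78\rho+mD$.

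With probability $1/96$, move a uniformly chosen object to the top of this copy. This costs at most $(m-1)/96\le\rho/8$. Each object is now on top with probability at least $1/(96m)\ge1/(8m^6)$, as required.

**Case 2: every rotation class has probability less than $3/4$.** Let $e(\tau)=\delta(\tau)+\sum_id_i(\tau)$, whose mean is $\bar e=\delta+D$. Write $P+a$ for the law $P$ shifted by $a$ modulo $m$.

*Step 1: $b$ is nearly periodic along $\tau$.* Fix $\tau$ in the support. Given $\tau$, we have $r(i)+\tau(i)\equiv r(j)+\tau(j)$ except with probability at most $\delta(\tau)$. Passing from conditional to unconditional laws gives, for all $i,j$,
$$\mathrm{TV}\big(P_j,\;P_i+\tau(i)-\tau(j)\big)\le e(\tau).\tag{5}$$

The rankings outside the class of $\tau$ have total probability above $1/4$. So some $\tau'$ among them lies in the support and has $e(\tau')\le4\bar e$. Since $\tau-\tau'$ is not constant modulo $m$, there are $i,j$ with
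$$a=\big(\tau(i)-\tau(j)-\tau'(i)+\tau'(j)\big)\bmod m\ne0.$$
Applying (5) to both $\tau$ and $\tau'$ gives $\mathrm{TV}(P_i,P_i+a)\le e(\tau)+4\bar e$.

Let $q=\gcd(a,m)$, so that $q\le m/2$. Every multiple of $q$ is congruent modulo $m$ to $\nu a$ for some integer $\nu$ with $|\nu|\le m/2$. If $\tau(k)\equiv\tau(l)\pmod q$, then (5) and the triangle inequality give
$$\mathrm{TV}(P_k,P_l)\le2e(\tau)+\tfrac m2(e(\tau)+4\bar e).$$
By Lemma 1(b), for such $k,l$,
$$|b(k)-b(l)|\le2\,\mathrm{TV}(P_k,P_l)\le3m(e(\tau)+4\bar e).\tag{6}$$

*Step 2: the score part of $\tau$ is small.* Group the objects by their $\tau$-rank modulo $q$. Let $f(k)=m+1-2\tau(k)$, and let $\bar f(k)$ be the average of $f$ over the group of $k$.

On the group with smallest rank $h\in[q]$, we have $\bar f=q+1-2h$. Hence $|\bar f|\le q-1\le m/2-1$. The function $f-\bar f$ sums to zero on each group and is at most $m$ in absolute value. By (6),
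$$m\,Bx^\tau\cdot b=\bar f\cdot b+(f-\bar f)\cdot b\le\Big(\frac m2-1\Big)\|b\|_1+3m^3(e(\tau)+4\bar e).$$
Averaging over $\tau$ gives
$$m\,B\bar x\cdot b\le\Big(\frac m2-1\Big)\|b\|_1+15m^3\bar e.\tag{7}$$

*Step 3: an exploring ranking matches it.* Let $s(i)=(\frac12-\frac1m)\operatorname{sgn}b(i)$. These values differ by at most $1-2/m$. So $\mathrm{Round}(s)$ has a single tier with probability at least $2/m$, and it puts each object on top with probability at least $2/m^2$.

By Lemma 2, its mean comparison matrix is $z=\nabla s$, whose triple sums vanish. The coordinates of $b$ sum to zero, so
$$m\,Bz\cdot b=m\,s\cdot b=(m/2-1)\|b\|_1.$$
Now (2), (3) and (7) give
$$\Gamma(z)\le2\rho-2\delta/m+2mD+15m^3(\delta+D).\tag{8}$$

Play $\mathrm{Round}(s)$ with probability $1/(15m^4)$, and an independent copy of $\tau$ otherwise. By (4) and (8), twice the excess loss is at most
$$2\rho-\frac\delta m+2mD+\frac{\delta+D}m\le2\rho+4mD.$$
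Each object is on top with probability at least $2/(15m^6)\ge1/(8m^6)$. ∎

## Appendix B: Efficient Algorithm

### B.1 Proof of Lemma 8

Write $x=x^\tau$, $y=y^r$ and $z=\mathbb Ex^\pi$, so that $u=Bz$. The triple sums of $x$ and $y$ are $\pm1$, and those of $z$ lie in $[-1,1]$. Hence
$$(x_{ijk}-z_{ijk})\,y_{ijk}\le|x_{ijk}-z_{ijk}|=1-x_{ijk}z_{ijk}.$$
Summing over triples gives
$$\langle x-z,y\rangle_\triangle\le2\rho-\langle x,z\rangle_\triangle\le2\rho-\langle x-z,z\rangle_\triangle.\tag{9}$$

By Lemma 2, $z$ is the Euclidean projection of $\nabla s$ onto the cube $[-1,1]^M$. This cube contains $x$, so $\langle x-z,\nabla s-z\rangle\le0$. Expanding by Lemma 1(a),
$$-\langle x-z,z\rangle_\triangle\le m\,(u-s)\cdot(Bx-u).\tag{10}$$
Finally, $\langle x-z,y\rangle=m\,By\cdot(Bx-u)+\langle x-z,y\rangle_\triangle$. Substitute (9) and (10), and apply (1). ∎

### B.2 Proof of Theorem 7

Fix a best ranking $\tau$ for the given sequence. Let $u_t=B\operatorname{clip}(\nabla s_t)$, $v_t=\hat b_t+Bx^{\pi_t}$ and $g_t=v_t-s_t$. Then $s_{t+1}=s_t+\eta g_t$, and the conditional mean of $g_t$ given the past is $By^{r_t}+u_t-s_t$. Exploration costs at most $\gamma m$ per round in expectation. By Lemma 8, the regret is at most
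$$\rho T+\gamma mT+\frac m2\,\mathbb E\sum_tg_t\cdot(Bx^\tau-u_t).\tag{11}$$

As in Ailon (2014), we use a potential that is a sum over pairs. Define
$$H(a)=\max_{|\zeta|\le1}\big(a\zeta-\zeta^2/2\big),\qquad\Phi(s)=\frac1m\sum_{i<j}H(s(i)-s(j)).$$
The derivative $H'=\operatorname{clip}$ is 1-Lipschitz, and $\sum_{i<j}(g(i)-g(j))^2\le m\|g\|_2^2$ for every $g$. Therefore
$$\Phi(s_{t+1})\le\Phi(s_t)+\eta\,u_t\cdot g_t+\tfrac12\eta^2\|g_t\|_2^2.$$
Taking $\zeta=x^\tau_{ij}$ in each term gives $\Phi(s)\ge Bx^\tau\cdot s-m/4$. Since $\Phi(s_1)=0$ and $s_{T+1}=\eta\sum_tg_t$, we obtain
$$\sum_tg_t\cdot(Bx^\tau-u_t)\le\frac m{4\eta}+\frac\eta2\sum_t\|g_t\|_2^2.\tag{12}$$

We have $\mathbb E\|\hat b_t\|_2^2\le m^2/\gamma$ and $\|Bx^{\pi_t}\|_2^2\le m$, so $\mathbb E\|v_t\|_2^2\le4m^2/\gamma$. The same bound holds for $s_t$, which is a convex combination of $0,v_1,\dots,v_{t-1}$ with deterministic weights. Hence $\mathbb E\|g_t\|_2^2\le16m^2/\gamma$.

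By (11) and (12), the regret is at most
$$\rho T+\gamma mT+\frac{m^2}{8\eta}+\frac{4\eta m^3T}\gamma=\rho T+\frac52m^2T^{2/3}.\qquad∎$$

## Appendix C: Regret for Absolute Grades

### C.1 Proof of Theorem 9

**Lower bound.** Choose an integer $L\ge2$ with $2(L-1)\le N$. Cut the ranks into $L$ consecutive groups, possibly empty, whose sizes differ by at most one. Give the groups the levels $L-1,\dots,0$ from the top, and let $\ell(k)$ be the level of rank $k$. The fraction of pairs that share a level is at most $(\lceil m/L\rceil-1)/(m-1)\le1/L$.

Draw a uniform ranking $\tau$ and independent uniform $K_t\in\{0,\dots,n\}$. Set
$$r_t(i)=(K_t+\ell(\tau(i)))\bmod N.$$
As in Theorem 3, $\sigma_t$ is independent of $r_t$. The coordinates of $r_t$ are exchangeable, so $\mathbb E\langle x^{\sigma_t},y^{r_t}\rangle=0$.

A pair with level gap $d\ge1$ is misordered by $\tau$ with probability $d/N$. It therefore contributes $1-2d/N$ to $\mathbb E\langle x^\tau,y^{r_t}\rangle$. By (1), the expected regret is at least
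$$\frac{MT}2\Big(1-\frac1L\Big)\Big(1-\frac{2(L-1)}N\Big).$$
Taking $L=2$ gives the factor $1/6$. For $N\ge9$, taking $L=\lceil\sqrt N\rceil$ gives the factor $1-3/\sqrt N$. For $N<9$ that factor is negative and there is nothing to prove.

**Upper bound.** Write $y^r=\frac2N\nabla r+w$. Let $\Delta_{ij}$ be the distance between $r(i)$ and $r(j)$ on the cycle of length $N$. Then $1-|w_{ij}|$ equals $1$ for a tied pair and $2\Delta_{ij}/N$ otherwise.

Let $Q$ be the number of ordered pairs with $r(i)=r(j)$, including $i=j$. By Cauchy–Schwarz, each residue of $r(i)-r(j)$ modulo $N$ occurs for at most $Q$ ordered pairs. So at least $m^2-(2h-1)Q$ ordered pairs have $\Delta_{ij}\ge h$. Sum this over $h=1,\dots,k$, where $k$ is an integer nearest to $m^2/(2Q)$, to get
$$\sum_{i,j}\Delta_{ij}\ge km^2-k^2Q\ge\frac{m^4}{4Q}-\frac Q4.$$
Consequently, for $m\ge2\sqrt N$,
$$\begin{aligned}\sum_{i<j}(1-|w_{ij}|)&=\frac{Q-m}2+\frac1N\sum_{i,j}\Delta_{ij}\\&\ge\frac Q4+\frac{m^4}{4NQ}-\frac m2\;\ge\;\frac{m^2}{2\sqrt N}-\frac m2\;\ge\;\frac M{2\sqrt N}.\end{aligned}$$
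Since $|w_{ij}|\le1$, it follows that $\langle w,w\rangle\le M(1-1/(2\sqrt N))$ for every $r$.

Now fix a joint law of $(\tau,r)$, and let $x=x^\tau$ and $\bar x=\mathbb Ex$. We have $\mathbb E\langle x-\bar x,x-\bar x\rangle\le M$, so
$$\mathbb E\langle x-\bar x,w\rangle\le\tfrac12M+\tfrac12\mathbb E\langle w,w\rangle\le M\Big(1-\frac1{4\sqrt N}\Big).$$
By Lemma 1(a),
$$\frac2N\,\mathbb E\langle x-\bar x,\nabla r\rangle=\frac{2m}N\,\mathbb E\big[Bx\cdot(\mathbb E[r\mid\tau]-\mathbb Er)\big]\le2mD.$$

Play an independent copy of $\tau$, and with probability $\gamma=T^{-1/3}$ move a uniform object to the top. By (1), the hypothesis of Lemma 4 holds with
$$\lambda=\frac M2\Big(1-\frac1{4\sqrt N}\Big)+\gamma m,\qquad c=m,\qquad p=\frac\gamma m.$$
The remainder is $\big(m+m^{5/2}\sqrt{(\log m)/2}\,\big)T^{2/3}\le m^3T^{2/3}$. ∎

### C.2 Proof of Theorem 10

**Upper bound.** Before play, draw independent uniform thresholds $A_t\in[n]$, and put $r'_t(i)=\mathbb 1(r_t(i)\ge A_t)$. The learner can compute the top-1 feedback of $r_t'$, so it can run RTop-1F on this oblivious binary sequence.

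Two objects with different grades are separated by $A_t$ with probability between $1/n$ and $1$. Hence, for every fixed $\sigma$,
$$\tfrac1nPL(\sigma,r_t)\le\mathbb E\,PL(\sigma,r'_t)\le PL(\sigma,r_t).$$
The ranking $\sigma_t$ is independent of $A_t$. So the guarantee quoted in Section 3 gives, for every $\tau$,
$$\frac1n\,\mathbb E\sum_tPL(\sigma_t,r_t)\le\mathbb E\sum_tPL(\sigma_t,r'_t)\le\sum_tPL(\tau,r_t)+O(m^{8/3}T^{2/3}).$$

**Lower bound.** Let $\kappa=(n-\alpha)/N$ and $\varepsilon=\kappa/(3N)$. Objects $3,\dots,m$ always have grade 0. We define two i.i.d. adversaries. Both choose $(r(1),r(2))=(1,0)$ with probability $\varepsilon$. Otherwise they draw a uniform $K\in\{0,\dots,n\}$. The first adversary then chooses $(K,K)$, and the second chooses $(K,(K+1)\bmod N)$.

Each single grade has the same law under both adversaries, so the learner's rankings have the same law too. Let $\theta$ be the expected fraction of rounds in which it places object 2 above object 1.

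Against the first adversary, the list $1,2,3,\dots,m$ has zero loss. The expected $\alpha$-regret is therefore at least $\varepsilon\theta T$.

Against the second, placing 1 above 2 has expected loss at least $(1-\varepsilon)n/N$. The list $2,1,3,\dots,m$ has expected loss at most $1/N+\varepsilon$. The expected $\alpha$-regret per round is therefore at least
$$(1-\theta)(1-\varepsilon)\frac nN-\alpha\Big(\frac1N+\varepsilon\Big)\ge\kappa-\theta-N\varepsilon=\frac{2\kappa}3-\theta.$$

If $\theta\ge\kappa/3$, the first adversary forces $\alpha$-regret at least $\kappa^2T/(9N)$. Otherwise the second forces at least $\kappa T/3$, which is larger. Since $\kappa^2/(9N)=(n-\alpha)^2/(9N^3)$, the claim follows. ∎
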